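# Multi-access Coded Caching Beyond the Uniform Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-access coded caching under uncoded placement. There are $N\ge K$ files, $K$ caches of size $M=tN/K$, and $K$ users who each read $L$ cyclically consecutive caches. The best rate known for general parameters comes from the uniform placement on $L$-separated sets of caches, which is optimal for $L=1$. We prove that for large $t$ it is suboptimal for every $L\ge2$: if $LM/N$ is bounded away from $0$ and $1$, a fixed fraction of its rate, independent of $L$, can be saved. The saving is at least 27% when $1-LM/N$ is a small constant and $L,t$ are large. We also prove a new lower bound and use it to find the optimal rate as $L,t\to\infty$ at the memory points $M/N=1/(L+2/j)$, for each fixed integer $j\ge1$. This rate is $(1+1/j+o(1))(1-LM/N)$, whereas the uniform placement has $1+2/j$ in place of $1+1/j$. Our policies use only XORs and at most $C(t)K$ subfiles. This is linear in $K$ for bounded $t$, but $C(t)$ grows rapidly.

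## I. Introduction

Maddah-Ali and Niesen [1] showed that suitably filled caches allow one broadcast to serve many requests at once. Their policy stores an equal share of every file in each $t$-subset of the caches. It is optimal among uncoded placements when there are at least as many files as users [2]. In the multi-access coded caching (MACC) problem of [3], the $K$ caches lie on a ring and each of the $K$ users reads $L$ consecutive ones. The optimal rate of this system is unknown, even under uncoded placement.

The natural analogue of [1] stores an equal share in each set of $t$ caches that are pairwise at least $L$ apart. We call this the *uniform placement*. Its delivery phase was studied in [4]–[6] and recently solved by Wan, Wei, Cheng and Caire [7]. They also showed that the resulting rate is within a factor of two of the optimum over all uncoded placements. A second line of work accepts a higher rate in return for a subpacketization that is linear in $K$ [8]–[10]. In particular, Kota and Karamchandani [8] obtain such policies by coloring structured index coding problems. They ask for lower bounds and for the exact trade-off.

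In this paper, we design the placement and the coloring together. We assume uncoded placement and $N\ge K$ throughout, and put $t=KM/N$. Our contributions are as follows.

- We prove a lower bound for all uncoded placements and give a policy that meets it as $L,t\to\infty$ with $N/M-L\to2/j$, for any fixed integer $j\ge1$. At these points the uniform placement loses a factor of up to $3/2$. Between them, our bounds are asymptotically within a factor of $1.08$.
- For every $L\ge2$, we improve on the uniform placement by a factor that does not depend on $L$. This requires only that $t$ is large and that $LM/N$ is bounded away from $0$ and $1$.
- When $1-LM/N$ is a small constant and $L,t$ are large, we achieve $0.73$ times the rate of [7].
- All these policies have subpacketization at most $C(t)K$. For a large fixed $t$, linear subpacketization is therefore enough for each of these gains.

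Sections II and III give the notation and the setting. Section IV develops the index coding tools. Section V describes our policy, Section VI states the results, and Section VII concludes. The proofs are in the appendices.

## II. Notations

- $[j]=\{1,\dots,j\}$. Users and caches are indexed by $\mathbb Z_K$.
- $t=KM/N$ is a positive integer, and $n=K-tL$ is assumed to be positive. Thus $n/K=1-LM/N$ and $n/t=N/M-L$.
- For $m>0$, $Q_m$ is the random variable on $\{\lfloor2m+1\rfloor,\lceil2m+1\rceil\}$ with mean $2m+1$, and
$$\rho(m)=\frac1{1-\mathbb E[1/Q_m]}.$$
The function $\rho$ is continuous. It equals $1/m$ for $m\le1/2$, and it equals $1+1/(2m)$ when $2m$ is an integer.

## III. Setting

We use the model of [3], in which

- a server holds $N\ge K$ independent files of unit size,
- each of the $K$ caches holds $M$ units,
- cache $c$ *reaches*, that is, is read by, users $c,\dots,c+L-1$, and
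- the server broadcasts to the $K$ users without error.

*1) Placement Phase:* The caches are filled with uncoded bits before the requests are known. The *missing set* of a bit is the set of users reached by no cache that holds it.

*2) Delivery Phase:* Each user requests a file and must decode it from the broadcast and its caches. The rate is the largest broadcast size over all request profiles.

Let $R^*$ be the infimum of the rates of all such policies. A policy has subpacketization $F$ if both phases operate on a division of each file into $F$ equal parts. The definition of $R^*$ puts no limit on $F$ and allows any delivery code.

### A. Previous Results

The policy of [8] has linear subpacketization. Its rate is $n(n+1)/(2K)$ when $n+1$ divides $K$, and is of the same order otherwise. The best general bounds are the following.

**Proposition 1** ([7, Theorems 1 and 2]). *The optimal rate under the uniform placement is*
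$$R_{\rm unif}=\frac nK\cdot\frac{n+t}{t+1}.$$
*Moreover, $R^*\ge\frac1K\sum_{j\ge0}(n-jt)^+\ge R_{\rm unif}/2$.*

We have $R^*=R_{\rm unif}$ when $L=1$ [2] and when $t=1$ [7].

**Example 1.** Let $M=N/(L+2)$, so that $n=2t$, and let $L,t\to\infty$. In units of $n/K$, Proposition 1 places $R^*$ between $3/2$ and $3$. We show that it tends to $2$.

## IV. Index Coding Problem – Preliminaries

Once the placement and the requests are fixed, delivery is an index coding problem. Our lower bound uses the acyclic subgraph bound [11], averaged over distinct requests as in [2].

**Lemma 1** ([2], [11]). *Let $U$ be the missing set of a uniformly chosen bit of the library. For any distinct users $u_0,\dots,u_J$, every delivery policy has rate at least $\sum_{j=0}^J\Pr(u_0,\dots,u_j\in U)$.*

Our upper bounds use fractional colorings [12], in which a color is a set of users served by one XOR. For a set $V$ of users, let $\operatorname{cost}(V)$ be the least number of caches that together reach all users outside $V$.

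**Lemma 2.** *Let $x(V)$, $y(S)$ and $z_k(V,S)$ be nonnegative numbers, indexed by users $k$ and sets of users $V,S$. Suppose that*
$$\begin{gathered}\sum_Vx(V)=1,\qquad \sum_Vx(V)\operatorname{cost}(V)\le t,\\ \sum_Vz_k(V,S)\le y(S),\qquad \sum_{S:\,S\cap V=\{k\}}z_k(V,S)\ge x(V)\quad(k\in V).\end{gathered}\tag{1}$$
*Then the rate $\sum_Sy(S)$ is achievable with XORs. If all the numbers are multiples of $1/F_0$, subpacketization $KF_0$ suffices.*

We produce these numbers from a random missing set $U$, a random color $T$, and a random set $U_k$ for each user $k$. The set $U_k$ depends on $T$ and may be undefined. Suppose that $\mathbb E\operatorname{cost}(U)\le t$ and
$$\Pr(U=V)\le R\,\Pr\big(U_k=V,\ T\cap V=\{k\}\big)\qquad(k\in V).\tag{2}$$
Then $x(V)=\Pr(U=V)$, $y(S)=R\Pr(T=S)$ and $z_k(V,S)=R\Pr(U_k=V,T=S)$ satisfy (1), and the rate is $R$.

Two of our constructions are easier to describe on an infinite line. An *$(\ell,p,\lambda)$ line scheme* consists of random sets $U,T\subseteq\mathbb Z$ with the following properties.

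- The complement of $U$ is a disjoint union of intervals of length $\ell$, called blocks, and $\Pr(k\in U)=p$ for all $k$.
- For every finite interval $I$ and every $k\in I$, there are a random set $U_k$ and an event $E_k$, defined jointly with $T$, such that $\Pr(E_k)\ge\lambda$. On $E_k$ we have $U_k\cap T\cap I=\{k\}$. Given $E_k$, the set $U_k\cap I$ has the law of $U\cap I$ given $k\in U$.

**Lemma 3.** *Suppose that an $(\ell,p,\lambda)$ line scheme exists. Let $w\ge1$ be an integer with $w\ell\le L$ and $K(1-p)\le(t-3)w\ell$. Then the rate $wp/\lambda$ is achievable with subpacketization $CK$, where $C$ depends only on $\lceil K/w\rceil$, $\ell$ and $t$.*

## V. Our Policy

In all our policies, user $k$ builds $U_k$ by walking away from $k$ in both directions. It uses caches to step over the other members of $T$. If membership in $T$ is independent across users, the runs of missing users are geometric, which is the many-user form of the uniform placement. We instead make memberships at distance about $L$ negatively correlated. A walk that has just stepped over one member is then less likely to land on another, so it needs fewer caches.

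We describe here the policy for large memory. Its use of random residues goes back to the partition scheme for dedicated caches [13]. The other two policies are in Appendices D and E.

Fix a rational $m'>0$ and an integer $B\ge2$ with $W:=B^2\le L$. Let $Q=Q_{m'}$ and $q=\lceil2m'+1\rceil$. Given $Q$, let $H$ be uniform on $\{0,\dots,Q-1\}$, so that $\mathbb EH=m'$. Put $b_j=B$ if $W$ divides $j$, and $b_j=0$ otherwise.

### A. Placement Phase

Choose $k_1$ uniformly and let $h_1,\dots,h_{n-1}$ be independent copies of $H$. Define a *path* by
$$k_{j+1}=k_j+1+L(h_j+b_j),\qquad j<n.\tag{3}$$
The path is *admissible* if $\sum_j(h_j+b_j)\le t-B$. In that case the closing step from $k_n$ to $k_1$ has length $1+L\big(t-\sum_j(h_j+b_j)\big)$. Hence the users off the path are tiled by exactly $t$ caches. We take $U=\{k_1,\dots,k_n\}$, conditioned on admissibility.

### B. Delivery Phase

Choose $\sigma$ uniformly from $\{0,\dots,t-1\}$. Starting at user $\sigma L$, cut the ring into *bands* of $BL$ users, the last of which may be shorter. A user is *inner* if its band contains at least $qL$ users on each side of it.

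Partition $\{0,\dots,L-1\}$ into intervals with lengths in $[W,2W)$, and label each number by its position in its interval. Consider a user at position $x+Ly$ of its band, where $0\le x<L$. Its *class* is the pair formed by its band and the label of $x$. Each class independently draws a copy of $Q$ and a uniform residue modulo that copy. The user is *open* if $y$ has this residue. The color $T$ is the set of inner users that are not open.

User $k$ picks $i$ uniformly from $[n]$, sets $k_i=k$, and extends the path in both directions by (3). Each step has $q$ candidates, corresponding to $h=0,\dots,q-1$.

- If the arc spanned by the candidates lies in one band, the walk takes the open candidate with the least $h$.
- Otherwise no candidate is inner, and the walk draws a fresh copy of $H$.

In both cases the new user is outside $T$. If the resulting path is admissible, it is $U_k$.

## VI. Main Results

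We begin with a lower bound that holds for all parameters.

**Theorem 1.** *For every integer $q\ge2$,*
$$R^*\ge\frac nK\cdot\frac{q+1-2q^{-\lfloor t/q\rfloor}}{q-1}-\frac{2t}{K(q-1)^2}.$$

The next theorem gives the rate of the policy of Section V.

**Theorem 2.** *For all $m,\varepsilon>0$ there is a constant $c$ with the following property. If $L\ge c$, $n\ge c$ and $t\ge mn$, then the rate $(1+\varepsilon)\rho(m)\,n/K$ is achievable with subpacketization at most $C(m,\varepsilon,t)K$.*

The two bounds meet asymptotically at infinitely many memory points.

**Corollary 3.** *Let $L,t\to\infty$ with $t/n\to m\in[1/2,\infty)$. If $2m$ is an integer, then*
$$R^*=\Big(1+\frac1{2m}+o(1)\Big)\frac nK,\qquad\text{whereas}\qquad R_{\rm unif}=\Big(1+\frac1m+o(1)\Big)\frac nK .$$
*For the other values of $m$, every limit point of $KR^*/n$ lies between $\frac{25}{27}\rho(m)$ and $\rho(m)$.*

Each user must receive at least $n/K$ units. At these points, the optimal placement therefore halves the excess of the uniform placement over that minimum.

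The next theorem shows that neither large memory nor large $L$ is needed for a gain.

**Theorem 4.** *For every $\eta>0$ there are $\varepsilon>0$ and $t_0$ with the following property. If $L\ge2$, $t\ge t_0$ and $\eta\le LM/N\le1-\eta$, then the rate $(1-\varepsilon)R_{\rm unif}$ is achievable with subpacketization at most $C(t)K$.*

Our proof gives only a small $\varepsilon$. When users miss a small fraction of each file, the saving is substantial.

**Theorem 5.** *There is an absolute constant $c$ with the following property. If $c\max\{t,L\}\le n\le K/c$, then the rate $0.73\,R_{\rm unif}$ is achievable with subpacketization at most $C(t)K$.*

The hypothesis holds for any fixed value of $1-LM/N$ in $(0,1/c]$ once $L$ and $t$ are large. In this range, the gap to the lower bound of Proposition 1 falls from about $2$ to $1.46$.

**Remark 1.** Fix an integer $j\ge1$ and $\varepsilon>0$. Then fix a large even $n$, put $t=jn/2$, and let $L$ grow. By Theorems 1 and 2, subpacketization $O(K)$ attains the unrestricted optimum $R^*$ within a factor of $1+\varepsilon$. This answers the question of [8] for these systems, up to that factor.

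**Remark 2.** We have not optimized the constants $C$. The one for Section V is already exponential in $n$. For fixed $L$ and growing $t$, our results improve the rate but do not give low subpacketization.

## VII. Conclusions

For large $t$ and $LM/N$ bounded away from $0$ and $1$, the optimality of the uniform placement is special to $L=1$. For large $L$ and $t$, we found the asymptotically optimal rate under uncoded placement at the points $N/M=L+2/j$. The exact rate at other memory points remains open. So does the trade-off under linear subpacketization when $L$ is fixed.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Give each file a part of size $x(V)$ for every $V$. Store this part in $\operatorname{cost}(V)$ caches that reach all users outside $V$.

For $k\in V$, cut part $V$ of the file requested by $k$ into pieces of size at most $z_k(V,S)$, one for each $S$ with $S\cap V=\{k\}$. For each $S$ and $k\in S$, concatenate these pieces over $V$ and pad the result to length $y(S)$. The server sends the XOR of these strings over $k\in S$. Every other member of $S$ lies outside each $V$ used in the string of $k$, and so knows that string. Hence all users decode.

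Each file occupies at most $t$ units in total. To equalize the caches, split every file into $K$ equal portions and apply the $K$ rotations of the policy to them. Each cache then holds at most $tN/K$ units, and the subpacketization is $KF_0$. ∎

*Proof of Lemma 3.* Let $K_0=\lceil K/w\rceil$. Consider (1) on the user set $[K_0]$, where the cost of $V$ is now the number of intervals of length $\ell$ needed to cover $[K_0]\setminus V$. Restrict the line scheme to $[K_0]$. The expected cost is at most
$$\frac{K_0(1-p)}\ell+2\le\frac{K(1-p)}{w\ell}+3\le t,$$
and (2) holds with $R=p/\lambda$. The system (1) has integer coefficients. So $\sum_Sy(S)$ attains its minimum, which is at most $p/\lambda$, at a rational point depending only on $K_0$, $\ell$ and $t$.

Divide the ring into $K_0$ consecutive groups of at most $w$ users. Any $\ell$ consecutive groups are reached by a single cache. Apply the placement of Lemma 2 to the groups, and run its delivery $w$ times, serving one user from each group each time. Finally, take the $K$ rotations as before. ∎

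## Appendix B: Proof of Theorem 1

Let $J=\lfloor t/q\rfloor$. Choose $u_0$ uniformly and put $u_j=u_{j-1}+1+Lh_j$ for $j\in[J]$. The $h_j$ are independent and take values in $\{0,\dots,q-1\}$. They are uniform for $j\ge2$, while
$$\Pr(h_1=h)=\omega(h):=\frac{2(q-1-h)}{q(q-1)}.$$
The users $u_j$ are distinct, because $J(1+L(q-1))\le tL<K$.

For a fixed set $D$ of caches, let $U$ be the set of users it does not reach, and put $S(D)=K\sum_{j=0}^J\Pr(u_0,\dots,u_j\in U)$. Write
$$A=\frac{q+1-2q^{-J}}{q-1}\ge1,\qquad b=\frac2{(q-1)^2}.$$
We claim that
$$S(D)\ge A(K-L|D|)-b|D|.\tag{4}$$
The set $D$ of caches holding a random bit satisfies $\mathbb E|D|\le t$, and Lemma 1 bounds the rate below by $\mathbb ES(D)/K$. So (4) implies the theorem.

If $U$ is empty, then $L|D|\ge K$ and (4) is trivial. Otherwise, join cyclically consecutive members of $U$ by $|U|$ *links*. Suppose link $i$ passes over $g_i$ users, who are reached by $c_i$ caches of $D$. Then $g_i\le Lc_i$ and $\sum_ic_i=|D|$. Let $Y$ be the number of links with $g_i<Lc_i$. Each of these has $c_i\ge2$, and
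$$|U|\ge K-L|D|+Y.\tag{5}$$

Call link $i$ *good* if $g_i=Lc_i$ and $c_i<q$. Let $X$ be the number of the other links, which we call bad. For a good link $i$, let $r_i\in[1,\infty]$ be the number of consecutive good links starting from it. Counting only the sequences $u_0,\dots,u_j$ that follow good links gives
$$S(D)\ge|U|+\sum_{i\text{ good}}\omega(c_i)\sum_{j=1}^{\min(J,r_i)}q^{1-j}\ \ge\ |U|+\sum_{i\text{ good}}b\,(q-1-c_i)\big(1-q^{-J}-q^{-r_i}\big).$$
For each finite $r$, at most $X$ links have $r_i=r$. Hence $\sum_iq^{-r_i}\le X/(q-1)$, and
$$S(D)\ge\Big(1-\frac{2q^{-J}}{q-1}\Big)|U|+b\Big(\sum_{i\text{ good}}(q-1-c_i)-X\Big).$$

A bad link with $c_i\ge q$ satisfies $-1\ge q-1-c_i$. Any other bad link is counted by $Y$ and satisfies $-1\ge(q-1-c_i)-(q-2)$. The last bracket is therefore at least $(q-1)|U|-|D|-(q-2)Y$, so
$$S(D)\ge A|U|-b|D|-b(q-2)Y.$$
Since $b(q-2)\le1\le A$, inequality (5) now gives (4). ∎

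## Appendix C: Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Use the policy of Section V with $m'+1/B<m$, and assume that $L\ge\max\{W,1/m\}$. Let $P$ be the probability that a path is admissible. Since $\sum_jb_j\le n/B$ and $t\ge mn$, the law of large numbers gives $P\to1$ as $n\to\infty$.

We have $K\le2tL$, so there are at most $2t/B+1$ bands. A given band boundary prevents a given user from being inner for at most $2q$ values of $\sigma$. Hence each user is inner with probability at least $\beta=1-2q(2/B+1/t)$.

We claim that the users of an admissible path have distinct classes. Suppose two of them lie in one band. The arc of the band between them is shorter than $BL$. It therefore contains neither the closing step nor a step with $b_j=B$, and so has fewer than $W$ steps. Each step increases the position by $1$ modulo $L$. Distinct residues with equal labels are at cyclic distance at least $W$, which proves the claim.

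Fix an admissible path with $k_i=k$, and fix a value of $\sigma$ for which $k$ is inner. Suppose that user $k$ picks the index $i$. The event $k\in T$ depends only on the class of $k$ and has probability $1/\rho(m')$. The event that a given step follows the path depends only on the class of the new user, or on a fresh draw. It has probability $\Pr(H=h_j)$. By the claim, these $n$ events are independent. Therefore
$$\Pr(k\in T\text{ and the walk gives this path})\ge\frac{\beta}{n\rho(m')}\prod_j\Pr(H=h_j).$$
On this event the path meets $T$ only in $k$. The placement gives the same path probability $\prod_j\Pr(H=h_j)/(KP)$. So (2) holds with
$$R=\frac nK\cdot\frac{\rho(m')}{\beta P}.$$
Taking $m'$ close to $m$, then $B$ large, and then $c$ large gives the stated rate.

The color and the walks depend only on $\sigma$, on at most $2W(2t/B+1)$ class variables, and on at most $n\le t/m$ further draws per walk. All of these have rational laws that do not depend on $L$. Hence the numbers $x,y,z$ obtained from (2) are multiples of $1/(CK)$, with $C$ bounded in terms of $m,\varepsilon,t$. The placement is already invariant under rotation, so the last step in the proof of Lemma 2 is not needed. The subpacketization is $CK$. ∎

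*Proof of Corollary 3.* By Theorems 1 and 2 and the continuity of $\rho$, every limit point of $KR^*/n$ is at most $\rho(m)$ and at least
$$f_q=\frac{q+1}{q-1}-\frac{2m}{(q-1)^2}\qquad\text{for each }q\ge2.$$
Write $2m=q-1+x$ with $q\ge2$ and $0\le x\le1$. Then $1/\rho=1-\frac1q+\frac x{q(q+1)}$. We have $f_q=\rho$ at $x=0$ and $f_{q+1}=\rho$ at $x=1$, which gives the exact values.

Each of $f_q/\rho$ and $f_{q+1}/\rho$ is a product of a decreasing and an increasing affine function of $x$, and so is concave. At $x=(q-1)/(2q-1)$ both equal
$$1-\frac2{(q+1)(2q-1)^2}\ge\frac{25}{27}.$$
Use $f_q$ to the left of this point and $f_{q+1}$ to the right. ∎

## Appendix D: Proof of Theorem 4

We perturb an independent color by a weak repulsion. The walk below uses the standard site-by-site coupling for stochastic domination; see, for example, [14].

**Lemma 4.** *Fix $\theta_*<1$. There are $A_0,\kappa_0>0$ with the following property. Let $1\le a<\ell$ be integers, $0<\theta\le\theta_*$ and $0<\kappa\le\kappa_0$. Put $s=1-\theta$ and $u=a\theta$, and assume that $u\le1$. Then there is an $(\ell,\bar g/(\ell+\bar g),\lambda)$ line scheme in which $\bar g$ is continuous in $\theta$, $|\theta(1+\bar g)-1|\le A_0\kappa$, and*
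$$\lambda(1+\bar g)\ge1+\kappa s\big[(1-u)(1-s^a)-us^\ell\big]-A_0\kappa\big[a(a-1)\theta^2+\kappa\big].\tag{6}$$

*Proof.* Implied constants depend only on $\theta_*$.

*The color.* Call $v,v'\in\mathbb Z$ neighbors if $\ell\le|v-v'|<\ell+a$. On a finite interval, weight a binary configuration by $\theta/s$ for each one and by $e^{-\kappa}$ for each pair of neighboring ones. Let $\xi\in\{0,1\}^{\mathbb Z}$ follow a limit point of these laws as the interval grows, and put $T=\{v:\xi_v=1\}$. If $X_v$ is the number of neighbors of $v$ in $T$, then
$$\Pr(\xi_v=1\mid\text{all other sites})=\varphi(X_v),\qquad\varphi(X)=\frac{\theta e^{-\kappa X}}{s+\theta e^{-\kappa X}}\le\theta.\tag{7}$$
Taylor's formula gives $\varphi(X)=\theta\big(1-\kappa sX+O(\kappa^2X^2)\big)$.

*The placement.* For a constant $A$ chosen below, with $A\kappa\le1$, define
$$\alpha_j=\theta(1+x_j),\qquad x_j=A\kappa^2+\kappa s(c_j-2u),\qquad c_j=\begin{cases}u-1,&0\le j<a,\\0,&a\le j<\ell,\\u,&j\ge\ell.\end{cases}$$
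The sequence $\alpha_j$ is nondecreasing. Let $\nu$ be the law of an integer $g\ge0$ with $\Pr(g=j\mid g\ge j)=\alpha_j$, and let $\bar g$ be its mean.

Tile $\mathbb Z$ alternately by blocks of length $\ell$ and by *runs* with independent lengths of law $\nu$, in the stationary way. Let $U$ be the union of the runs, so that $p=\bar g/(\ell+\bar g)$. Given $k\in U$, the run of $k$ has $i$ sites to its left and $j$ to its right with probability $\nu(i+j+1)/\bar g$. The other runs are independent with law $\nu$.

*The walk.* Define $\nu'$ like $\nu$, using $\alpha'_j=\max\{\alpha_j,\alpha_a\}$. Our *target law* is the conditional law just described, with $\nu'$ and its mean used for the run of $k$.

Condition on $\xi_k=1$, and visit sites one at a time, moving away from $k$. A visited site either joins the current run or becomes an *anchor*. An anchor starts a block in the direction of travel, and the other sites of the block are skipped. We go right to the first anchor, then left to the first anchor, then right until $I$ is passed, and finally left until $I$ is passed.

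At a site $v$, let $\mathcal H$ denote the decisions so far, together with the event $\xi_k=1$. Let $\pi=\Pr(\xi_v=1\mid\mathcal H)$, and let $\alpha$ be the conditional probability of an anchor under the target law. If $\xi_v=1$, make $v$ an anchor. If $\xi_v=0$, make it an anchor with probability $\epsilon_v=(\alpha-\pi)/(1-\pi)$. Provided that $\pi\le\alpha$ at every step, the result $U_k$ has the target law and meets $T$ only in $k$.

*Proof that $\pi\le\alpha$.* We use induction on the steps, and count $k$ as visited. Conditioning on $\mathcal H$ multiplies the law of $\xi$ by one factor for each visited site. For $k$ the factor is $\mathbf 1\{\xi_k=1\}$. For any other run site it forces the value $0$. For an anchor $c$ it is $1$ if $\xi_c=1$ and $\epsilon_c$ otherwise.

Thus (7) still holds at unvisited sites, and any $r$ of them are all ones with probability at most $\theta^r$. Anchors on the same side of $k$ are at least $\ell$ apart, so at most six neighbors of any site are anchors or $k$. Since $a\theta\le1$, it follows that $\mathbb E[e^{X_{v'}}\mid\mathcal H]=O(1)$ for every site $v'$.

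Consequently, each unvisited site is a one with probability $\theta(1+O(\kappa))$. The same held at earlier steps, and $\alpha\le\theta(1+\kappa)$ always. So every earlier anchor $c$ has $\epsilon_c=O(\kappa\theta)$, and
$$\Pr(\xi_c=0\mid\mathcal H)\le\frac{\epsilon_c}\theta\,\mathbb E[e^{\kappa X_c}\mid\mathcal H]=O(\kappa).$$

Let $e_1$ be the number of neighbors of $v$ that are anchors or $k$, and let $e_0$ be the number of its other visited neighbors. Then $\mathbb E[X_v\mid\mathcal H]=\theta(2a-e_0-e_1)+e_1+O(\kappa)$, so
$$\pi=\theta\big(1+\kappa s(\theta e_0-se_1-2u)+O(\kappa^2)\big).\tag{8}$$
The constant in (8) does not depend on $A$, and we choose $A$ to exceed it. Then $\pi\le\alpha_j$ whenever $\theta e_0-se_1\le c_j$.

Let $j$ be the number of sites already in the current run. In the run of $k$ we have $\alpha\ge\alpha'_j$. Indeed, $\alpha$ is an average of the $\alpha'_i$ with $i\ge j$ when going right, and equals $\alpha'_j$ when going left. In every other run, $\alpha=\alpha_j$. Only the $a$ neighbors behind $v$ can have been visited. There are three cases.

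- If $j\ge\ell$, then $\theta e_0\le u=c_j$.
- If $j<\ell$ and either $j\ge a$ or we are in the run of $k$, then every visited neighbor is an anchor. So $e_0=0$ and $\pi\le\alpha_a\le\alpha$.
- If $j<a$ in any other run, then the preceding anchor is a neighbor. So $\theta e_0-se_1\le\theta(a-1)-s=c_j$.

This completes the induction.

*The rate.* The ratio $\nu(g)/\nu'(g)$ is constant for $g\ge a$. For $g<a$, it is that constant times
$$\frac{\alpha_0}{\alpha_a}\Big(\frac{1-\alpha_a}{1-\alpha_0}\Big)^{a-g}\in[1-O(\kappa),1].$$
If the run of $k$ has length $g<a$, accept the walk with this probability. Otherwise always accept it. Let $E_k$ be the event that $\xi_k=1$ and the walk is accepted. Given $E_k$, the set $U_k$ has the required law.

Under the target law, the run of $k$ is shorter than $a$ with probability $O(a(a-1)\theta^2)$. The computation of (8) without conditioning gives $\Pr(\xi_k=1)=\theta(1-2\kappa su+O(\kappa^2))$. So we may take
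$$\lambda=\theta\big(1-2\kappa su-O(\kappa a(a-1)\theta^2+\kappa^2)\big).$$

Finally, $\bar g=\sum_{i\ge1}s^i\prod_{j<i}(1-\theta x_j/s)$, which is continuous in $\theta$. Expanding the $i$th product to first order leaves an error of $O\big((\kappa\theta i)^2e^{O(\kappa\theta i)}\big)$. Summing over $i$ gives
$$\theta(1+\bar g)=1-\theta\sum_{j\ge0}x_js^j+O(\kappa^2)=1+2\kappa su+\kappa s\big[(1-u)(1-s^a)-us^\ell\big]+O(\kappa^2).$$
The last two displays give (6). ∎

*Proof of Theorem 4.* We show that Lemma 3 gives the stated rate with $K/w\le t^2$. Its constant $C$ is then bounded in terms of $t$ alone.

If this were false, there would be a sequence of counterexamples with $t\to\infty$ and $\varepsilon\to0$. Passing to a subsequence, we may assume that $n/K\to p_*\in(0,1)$ and that $L$ is either constant or tends to infinity. It suffices to save a fixed fraction of the rate along this subsequence.

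*Case 1: $L$ is constant.* Put $\delta=Lp_*/(1-p_*)$, so that $R_{\rm unif}\to p_*(1+\delta)$. Take $\ell=L$ and $a=w=1$. The right side of (6) is
$$1+\kappa\theta s^2(1-s^{L-1})-A_0\kappa^2.$$
Let $\theta$ range over a compact neighborhood of $1/(1+\delta)$ in $(0,1)$. Since $L\ge2$, a small fixed $\kappa$ gives $\lambda(1+\bar g)\ge1+\varepsilon_1$ on this range, for some $\varepsilon_1>0$. By continuity, $\bar g$ takes all values near $\delta$.

Choose $\bar g$ slightly above $\delta$. Then $p>p_*$, so the conditions of Lemma 3 hold for large $t$, and $K/w=O(t)$. The rate is at most $p(1+\bar g)/(1+\varepsilon_1)$, which is strictly less than $p_*(1+\delta)$.

*Case 2: $L\to\infty$.* Now $R_{\rm unif}/L\to p_*^2/(1-p_*)$. Put $r_*=(1-p_*)/p_*$. Take $\theta=r/\ell$ with $r\in[r_*/2,2r_*]$, and take $a=\lceil\gamma\ell\rceil$ for a small $\gamma>0$. Since $1-s^a\ge u-u^2/2$ and $s^\ell\le e^{-r}$, the right side of (6) is at least
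$$1+\kappa su(1-e^{-r})-O(\kappa u^2+\kappa^2).$$
Fix $\gamma$ small, then $\kappa$ small, and then $\ell$ large. We obtain $\lambda\bar g\ge1+\varepsilon_1$ on the whole range of $r$, for some $\varepsilon_1>0$. Moreover, $\bar g/\ell$ takes all values near $1/r_*$.

Choose $r$ so that $p$ is slightly above $p_*$, and let $w=\lfloor L/\ell\rfloor$. The conditions of Lemma 3 eventually hold, and $K/w=O(t)$. The rate divided by $L$ is at most
$$\frac{p\,\bar g}{\ell(1+\varepsilon_1)}=\frac{p^2}{(1-p)(1+\varepsilon_1)}<\frac{p_*^2}{1-p_*}.\qquad∎$$

## Appendix E: Proof of Theorem 5

Here we replace the weak repulsion by complete exclusion. Fix an integer $d\ge1$, and put
$$a=2d+1,\qquad\theta=\frac1{(1+e)(d+1)}.$$
Form a graph on $\mathbb Z\times\{0,1\}$ by joining $(\tau,0)$ to $(\tau',1)$ whenever $|\tau-\tau'|\le d$. The next lemma constructs Shearer's measure [15], [16] on this graph.

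**Lemma 5.** *There is a random binary field $\zeta$ on this graph in which adjacent vertices are never both $1$, and whose restriction to any independent set is i.i.d. Bernoulli$(\theta)$.*

*Proof.* For a finite vertex set $V$, let $Z_V(x)=\sum_S(-x)^{|S|}$, summed over the independent sets $S\subseteq V$. Write $Z_j$ for $V=[j]\times\{0,1\}$, with $Z_j=1$ for $j\le0$. An independent set in the first $j-1$ columns can be extended into column $j$ in one way if it meets the last $d$ of those columns, and in two ways otherwise. Hence
$$Z_j=(1-x)Z_{j-1}-xZ_{j-d-1}.$$
For $0\le x\le\theta$, induction gives $Z_j\ge\frac d{d+1}Z_{j-1}>0$. Indeed, the induction hypothesis implies $Z_{j-d-1}\le eZ_{j-1}$, and $1-(1+e)x\ge\frac d{d+1}$.

Suppose that $Z_V$ vanishes somewhere in $[0,\theta]$ for some $V\subseteq[j]\times\{0,1\}$. Take the least such $x$ over all these sets $V$. At this $x$, all their polynomials are nonnegative. Let $\Gamma$ denote neighborhoods. The identity $Z_{V\cup\{v\}}=Z_V-xZ_{V\setminus\Gamma(v)}$ shows that adding vertices cannot increase $Z_V(x)$. This gives $Z_j(x)\le0$, a contradiction. So $Z_V(\theta)>0$ for every finite $V$.

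On a finite set $V$, let the set of ones equal an independent set $S$ with probability $\theta^{|S|}Z_{V\setminus(S\cup\Gamma(S))}(\theta)$. By inclusion–exclusion, this is the unique law under which a set $S$ is all ones with probability $\theta^{|S|}$ if it is independent, and $0$ otherwise. These laws are consistent as $V$ grows, and they define $\zeta$. ∎

*The placement.* Let $B\ge3$ be a prime that does not divide $\ell$. A *cell* is a point of $\mathbb Z^2$ modulo $(\ell,-B)$. The map
$$(x,y)\mapsto x+\ell y+\ell(B-1)\lfloor x/\ell\rfloor$$
is a bijection from the cells to $\mathbb Z$, as one sees by taking $0\le x<\ell$. We use it to identify cells with users.

A *staircase* is a two-way infinite sequence of cells with steps $(1,0)$ and $(1,1)$. Each step increases the user index by a positive number that is $1$ modulo $\ell$. So the complement of a staircase is a disjoint union of blocks.

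Give the horizontal runs of the staircase independent lengths with law
$$\nu(a+j)=\theta(1-\theta)^j\quad(j\ge0),\qquad\text{with mean }\ \bar g=a+\frac{1-\theta}\theta.$$
The map $(x,y)\mapsto Bx+\ell y$ is an isomorphism from the group of cells to $\mathbb Z$. Under it, the first cells of the runs form a renewal process with increments $Bg+\ell$. Take its stationary version, and let $U$ be the resulting staircase. Every cell lies in $U$ with probability
$$p=\frac{\bar g}{B\bar g+\ell}.$$
Given $k\in U$, the run of $k$ has $i$ cells to its left and $j$ to its right with probability $\nu(i+j+1)/\bar g$. The other runs are independent with law $\nu$.

*The color.* Choose $y_0$ uniformly from $\{0,\dots,B-1\}$, and represent each cell in the strip $y_0\le y<y_0+B$. The cell $(x,y)$ is *marked* if $\zeta(x-dy,\ y\bmod2)=1$. Let $T$ be the set of marked cells outside the top and bottom rows of the strip.

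*The walk.* From $k\in T$, read cells to the right until a marked cell $(x,y)$ is found. End the run just before it and start the next run at $(x,y+1)$. Take the first $a$ cells of the new run without reading them, then resume reading, and repeat. Proceed symmetrically to the left, moving down one row at each marked cell.

The $a$ unread cells of a run are not in $T$. If the walk has just crossed the edge of the strip, they lie in its top or bottom row. Otherwise their vertices are adjacent to that of the marked cell, so they are unmarked. Thus $U_k\cap T=\{k\}$.

List the cells that are read, including $k$, from left to right. The value $\tau=x-dy$ increases by $1$ within a row. At a change of row it increases by $a-d=d+1$, and by a further $\ell+dB$ if the edge of the strip is crossed. So the vertices read in any possible outcome are distinct and pairwise nonadjacent. By Lemma 5, each finite outcome has the same probability as it would with independent marks.

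Let $E_k$ be the event that $k\in T$ and its run has length at least $a$. The probability that $E_k$ holds with $i$ cells to the left of $k$ and $j$ to the right is
$$(1-2/B)\,\theta^2(1-\theta)^{a-1}\nu(i+j+1),$$
and the other runs are independent with law $\nu$. We therefore have an $(\ell,p,\lambda)$ line scheme with
$$\lambda=(1-2/B)\,\theta^2(1-\theta)^{a-1}\bar g.$$
As $d,B\to\infty$, we have $a\theta\to u=2/(1+e)$ and
$$\frac1{\lambda\bar g}\to\frac{e^u}{(1+u)^2}<0.725.$$
Fix $d$ and $B$ so that $\bar g/\big(\lambda(\bar g-3)^2\big)<0.73$.

*Passing to the ring.* Let $w=\lceil n/(t(\bar g-3))\rceil$. Choose $\ell\in\{\lfloor L/w\rfloor,\lfloor L/w\rfloor-1\}$ not divisible by $B$. Then $L-2w\le w\ell\le L$.

As $c\to\infty$, the hypothesis of the theorem gives, uniformly,
$$t\to\infty,\qquad K\sim tL,\qquad w\sim\frac n{t(\bar g-3)},\qquad\ell\sim\frac Lw\to\infty,\qquad Kp\sim tw\bar g.$$
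We also have $tw\bar g\ge n+3tw$ and $L=o(tw)$. So for large $c$ we get $Kp\ge n+2tw+3L$, and hence
$$K(1-p)\le tL-2tw-3L\le(t-3)(L-2w)\le(t-3)w\ell.$$
Lemma 3 applies and gives the rate
$$\frac{wp}\lambda\sim\frac{n^2}{Kt}\cdot\frac{\bar g}{\lambda(\bar g-3)^2}.$$
Since $R_{\rm unif}\sim n^2/(Kt)$, this is at most $0.73R_{\rm unif}$ for large $c$. Finally, $\ell\le K/w\le\bar g\,tK/n\le\bar g\,t(t+1)$, so the constant in Lemma 3 is bounded in terms of $t$. ∎
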